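# High-confidence value error estimates without a bound on the returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned value functions are usually scored against rollouts from a sample of states. High-confidence versions of this procedure need a known bound on the returns or on their moments, and without one the value of a given state cannot be certified. We show that the clipped value error, averaged over on-policy states, can be certified nonetheless. The result holds on any state space, and the returns may have infinite variance. For cost-to-goal tasks, one offline cache built from $O(H\epsilon^{-2}\log^3(1/\epsilon)\log(K/\delta))$ transitions gives the clipped percentage error of $K$ value functions to within $\epsilon$, with probability $1-\delta$. Here $H$ is the mean rollout length, with lengths capped at a high quantile. The algorithm is not told $H$. We prove a lower bound of the same form for every distribution of rollout lengths, and we determine how high the quantile must be. When on-policy states cannot be sampled directly, a restart distribution that covers them suffices. The main tool is Hopf's maximal ergodic inequality.

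## 1 INTRODUCTION

Comparing policy evaluation algorithms requires knowing how far their estimates are from the true value function. In large or continuous domains the true values are unavailable. Experimenters therefore sample states, average rollouts from each, and store the averages as a reference.

Sajed, Chung and White (2018) gave this practice a finite-sample guarantee. They proposed a clipped percentage error, and estimated each stored value with the empirical Bernstein stopping rule of Mnih et al. (2008). With noisy returns, their method uses on the order of $\epsilon^{-4}$ rollouts. It also takes a bound $V_{\max}$ on the returns as input. They left two challenges open: the cost caused by variable returns with large maxima, and how to draw states from a stationary distribution with a guarantee.

In undiscounted episodic tasks, $V_{\max}$ often does not exist. A random walk that pays one unit per step until it reaches a goal already has unbounded returns. Nor can the bound simply be dropped. An excursion with probability $p$ and length $1/p$ adds a full unit of cost, yet it stays unseen for about $1/p$ rollouts. This is the obstruction of Bahadur and Savage (1956).

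Existing methods avoid the obstruction by assumption or by enumeration. Robust mean estimators need a moment bound before they yield a confidence interval (Lugosi and Mendelson, 2019). Multilevel Monte Carlo reduces $\epsilon^{-4}$ to nearly $\epsilon^{-2}$ (Giles, 2015; Giles and Haji-Ali, 2019), and sharp logarithmic factors are now known (Dewasurendra, 2026; Nguyen, 2027). These results require bounded samples or moment bounds. Generative-model results for stochastic shortest paths sample every state of a finite space (Tarbouriech et al., 2021; Chen et al., 2023). The empirical mixing-time bounds of Hsu et al. (2015) also use a finite space, and no universal stationarity test exists on infinite ones (Asmussen et al., 1992). Can value error be certified on a general state space when nothing is known about the tails of the returns?

In this work we show that it can. An excursion that matters to the values of many states takes up a noticeable share of the agent's time. On-policy states therefore land inside it, even if no rollout is ever seen entering it. This observation leads to three results.

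1. Under on-policy weighting, clipped value error can be certified in every episodic task with bounded one-step rewards (Theorem 1 and Corollary 2).
2. For cost-to-goal tasks, the cost is that of $\tilde O(\epsilon^{-2})$ average rollouts, whatever the variance (Corollary 1). Theorem 9 gives the corresponding lower bounds.
3. On-policy states need not be supplied. Given a covering restart distribution, the algorithm generates them and certifies the length of its own run (Theorem 1(b)).

The tools are classical: the maximal inequality of Hopf (1954), simulation under a fixed time budget (Glynn and Heidelberger, 1990), multilevel differences, and medians of means. The closest idea we know of is that size-biased samples help to estimate a sum without variance bounds (Motwani et al., 2007). The new step is to use the maximal inequality to bound both the unseen tails and the variances of the returns by quantities that can be measured.

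## 2 MEASURES OF ERROR IN EPISODIC TASKS

Fix a target policy and a measurable space $\mathcal S$ of nonterminal states. A simulator call at $s$ returns a reward in $[-1,1]$, together with either a next state or termination. Discounting is included by terminating with probability $1-\gamma$ at each step. Cost is measured in simulator calls.

Let $P$ be the sub-Markov kernel on $\mathcal S$, and let $T\ge1$ be the number of steps to termination. Then $P^t1(s)=\Pr_s(T>t)$. Define
$$w(s)=\mathbb E_sT,\qquad v^*(s)=\mathbb E_s\sum_{t=1}^TR_t,\qquad x(s)=(v^*(s),w(s)).$$
We assume that $w(s)$ is finite for each $s$, so that values exist. We assume no bound on it. The integral of $\phi$ against a measure $\rho$ is written $\rho[\phi]$.

For a start distribution $d_0$ with $d_0[w]<\infty$, the **on-policy distribution** is
$$d=\frac1{d_0[w]}\sum_{t\ge0}d_0P^t .$$
It is the long-run distribution of states when episodes restart from $d_0$, and it satisfies $dP\le d$. Conversely, any probability measure with $dP\le d$ is on-policy for $d_0\propto d-dP$.

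The error proposed by Sajed et al., for a weighting $d$, is
$$\mathrm{CMAPVE}(\hat v)=\mathbb E_{S\sim d}\min\Big(c,\frac{|\hat v(S)-v^*(S)|}{|v^*(S)|+\tau}\Big).$$
We treat the more general errors $\ell(f)=\mathbb E_{S\sim d}f(S,x(S))$.

Our cost bound involves rollouts from a *probe* distribution $\nu$. In the main case, $\nu=d$. For $\alpha\in(0,1)$, let
$$q(\alpha)=\min\{t:\Pr\nolimits_\nu(T>t)\le\alpha\},\qquad H(\alpha)=\mathbb E_\nu\min(T,q(\alpha)).$$
The quantity $H(\alpha)$ is always finite, and it is at most the mean rollout length $\nu[w]$.

## 3 HIGH-CONFIDENCE ESTIMATES WITH UNBOUNDED RETURNS

### 3.1 OVERVIEW

The inputs are $\epsilon,\delta\in(0,1/2]$, the number of queries $K$, and two constants $C,\Lambda\ge1$ from the assumptions below. Set
$$\zeta=\frac{\epsilon}{96\Lambda\ln(4e/\epsilon)},\qquad \eta=\frac\zeta C,\qquad J=\lceil2\log_2(32/\epsilon)\rceil\ge10 .$$

*Table 1: Notation.*

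| Symbol | Meaning |
|---|---|
| $L$ | length at which rollouts are truncated |
| $x_L=(v_L,w_L)$ | expected return and length of a truncated rollout |
| $H_L$ | $\nu[w_L]$ |
| $\kappa(s)$ | $\mathbb E_s[\min(T,L)^2]/w_L(s)$ |
| $G_n$ | $\sum_{t<n}P^t$, so that $G_n1=w_n$ |
| $M\phi$ | $\sup_{n\ge1}G_n\phi/G_n1$ |
| $\psi(A)$ | $A\ln(e/A)$, for $0<A\le1$ |

**The pilot.** A first stage, given in Section 4, finds $L$ and $\hat H$ such that, with high probability,
$$\Pr\nolimits_\nu(T>L)\le4\eta,\qquad \eta L\le H_L\le H(\eta),\qquad H_L/2\le\hat H\le2H_L. \tag{1}$$
We then set $B_0=\lceil480\Lambda^2CJ^2\hat H\rceil$ and $B_j=2^jB_0$.

**Budgeted runs.** Each state receives a fixed number of *transitions*, so states with short rollouts get more rollouts. A $B$-run from $s$ makes exactly $B$ simulator calls. It restarts at $s$ whenever a rollout terminates or reaches $L$ steps. If it begins $N$ rollouts and collects total reward $U$, its estimate is
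$$\bar x_B(s)=(U/N,\;B/N).$$

**Groups.** A group draws states independently from a *pool* $\hat d$, which equals $d$ when $d$ can be sampled. For each level $j=0,\dots,J$, it draws $2^{J-j}$ states and makes a $B_j$-run from each. A state $s$ at level $0$ contributes $f(s,\bar x_{B_0}(s))$. A state at level $j\ge1$ contributes
$$f(s,\bar x_{B_j}(s))-f(s,\bar x_{B_{j-1}}(s)),$$
where the second term uses the first half of the run. The group estimate $Z(f)$ is the sum over levels of the average contribution.

The final estimate $\hat\ell(f)$ is the median of $I$ independent group estimates, where $I$ is the least odd integer with $I\ge8\ln(2K/\delta)$. None of the sampling depends on $f$.

### 3.2 MAIN RESULT

For finite measures, write $\rho\preceq\rho'$ if $\rho(A)\le\rho'(A)+\zeta$ for every measurable $A$. Integrating over level sets gives $\rho[\phi]\le\rho'[\phi]+\zeta\sup\phi$ for $\phi\ge0$.

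**Assumption 1.** There is a measure $\rho$ with $\rho P\le\rho$ and $d\preceq\rho\preceq C\nu$.

This holds with $\rho=\nu=d$ and $C=1$ whenever $d$ is on-policy.

**Assumption 2.** The loss $f$ takes values in $[0,1]$. For all $s$, and all $x=(v,w)$ and $x'=(v',w')$ with $w,w'\ge1$,
$$|f(s,x)-f(s,x')|\le\Lambda\,\frac{\|x-x'\|_1}{\max(w,w')}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $f_1,\dots,f_K$ satisfy Assumption 2 and be chosen independently of the algorithm's samples. Suppose that $\nu$ can be sampled, and that either*

*(a) $d$ can be sampled, or*

*(b) $d$ is on-policy for a start distribution $d_0$ that can be sampled, and $d\preceq C\nu$.*

*Then Algorithm 1 halts almost surely and stores $O(\epsilon^{-2}\log(K/\delta))$ states. With probability at least $1-\delta$, it achieves $|\hat\ell(f_k)-\ell(f_k)|\le\epsilon$ for all $k$, and the number of simulator calls is*
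$$O\!\left(\frac{C\Lambda^2H(\eta)}{\epsilon^2}\,\log^3\frac1\epsilon\,\log\frac K\delta\right). \tag{2}$$
*The hidden constants are absolute.*

**Proof.** We use one elementary fact. If $Y\ge0$ and $d(Y>\lambda)\le A/\lambda$ for all $\lambda>0$, with $A\le1$, then
$$d[\min(1,Y)]\le\int_0^1\min(1,A/\lambda)\,\mathrm d\lambda=\psi(A). \tag{3}$$

By Lemma 7, with probability at least $1-\delta/2$ the pilot satisfies (1) and uses $O(H(\eta)\log(1/\delta)/\eta)$ calls. Condition on such a pilot. Fix a loss $f$ and put $g(s)=f(s,x_L(s))$.

*Truncation.* Rewards are bounded by one, so $\|x-x_L\|_1\le2(w-w_L)$. Assumption 2, Lemma 3 and (3) give
$$|\ell(f)-d[g]|\le d\big[\min\big(1,2\Lambda(1-w_L/w)\big)\big]\le\psi(12\Lambda\zeta).$$
With $u=\ln(4e/\epsilon)$, the right side equals $\frac{\epsilon}{8u}(u+\ln 2u)$, which is at most $\epsilon/4$.

*The pool.* We have $\mathbb E\hat d\le4d$, and there is a number $\bar g$ with
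$$|\bar g-d[g]|\le\epsilon/4,\qquad \mathbb E(\hat d[g]-\bar g)^2\le2^{-J}/4. \tag{4}$$
This is trivial in case (a), and it is Lemma 8 in case (b).

*Sampling error.* Lemma 5 gives $\mathbb E(Z(f)-\hat d[g])^2\le50\cdot2^{-J}$. Hence
$$\big(\mathbb E(Z(f)-\bar g)^2\big)^{1/2}\le(\sqrt{50}+\tfrac12)2^{-J/2}\le\epsilon/4.$$
So $|Z(f)-\bar g|\le\epsilon/2$ with probability at least $3/4$, and in that case $|Z(f)-\ell(f)|\le\epsilon$. By Hoeffding's inequality, the median fails with probability at most $e^{-I/8}\le\delta/(2K)$. A union bound over the $K$ losses proves the accuracy claim.

*Cost.* Each level costs $2^JB_0$ calls, and so does the pool in case (b). The total is at most $I(J+2)2^JB_0$. Since $2^J=O(\epsilon^{-2})$ and $B_0=O(\Lambda^2CJ^2H(\eta))$, this is (2), which also covers the pilot. Each group stores fewer than $2^{J+1}$ states. ∎

The first lemma is Hopf's inequality. We include the proof of Garsia (1965).

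**Lemma 2 (Maximal inequality).** *Let $\rho$ be finite with $\rho P\le\rho$. For bounded $\phi\ge0$ and $\lambda>0$,*
$$\lambda\,\rho(M\phi>\lambda)\le\rho[\phi\,\mathbf 1_{\{M\phi>\lambda\}}]\le\rho[\phi].$$

**Proof.** Put $u=\phi-\lambda$, $\Phi_n=\max(0,G_1u,\dots,G_nu)$ and $A_n=\{\Phi_n>0\}$. Since $G_ku=u+PG_{k-1}u$, we have $\Phi_n\le u+P\Phi_n$ on $A_n$. Also $\Phi_n$ vanishes off $A_n$, and $P\Phi_n\ge0$. Therefore
$$\rho[u\mathbf 1_{A_n}]\ge\rho[\Phi_n]-\rho[P\Phi_n]\ge0.$$
The sets $A_n$ increase to $\{M\phi>\lambda\}$, so dominated convergence finishes the proof. ∎

The next lemma takes the place of $V_{\max}$. It controls the value lost to truncation, and the second moment of what remains, using only quantities that the pilot measures.

**Lemma 3 (Dependence on the tails).** *Under Assumption 1 and (1),*
$$\rho[P^L1]\le5\zeta,\qquad\rho[w_L]\le2CH_L, \tag{5}$$
*and for every $\lambda>0$,*
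$$d\Big(1-\frac{w_L}{w}>\lambda\Big)\le\frac{6\zeta}\lambda,\qquad d(\kappa>\lambda)\le\frac{5CH_L}\lambda .$$

**Proof.** By (1), $\zeta L=C\eta L\le CH_L$. Since $\rho\preceq C\nu$, we get $\rho[P^L1]\le4C\eta+\zeta$ and $\rho[w_L]\le CH_L+\zeta L$. This proves (5).

Next, $G_nP^L1=w_{n+L}-w_L\ge w_n-w_L$. Dividing by $w_n$ and letting $n\to\infty$ gives
$$1-w_L/w\le M(P^L1). \tag{6}$$
For $\lambda<1$, Lemma 2 and $d\preceq\rho$ bound the first probability by $5\zeta/\lambda+\zeta\le6\zeta/\lambda$. For $\lambda\ge1$ it is zero.

For the second moment,
$$\mathbb E_s\min(T,L)^2=\sum_{t<L}(2t+1)P^t1(s)\le2\sum_{i,k<L}P^{i+k}1(s)=2G_Lw_L(s). \tag{7}$$
Dividing by $w_L=G_L1$ shows that $\kappa\le2Mw_L$. For $\lambda<L$, Lemma 2 gives
$$d(\kappa>\lambda)\le\frac{2\rho[w_L]}\lambda+\zeta\le\frac{4CH_L+\zeta L}\lambda\le\frac{5CH_L}\lambda.$$
For $\lambda\ge L$ the probability is zero, because $\kappa\le L$. ∎

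**Lemma 4 (Dependence on the budget).** *Concatenate i.i.d. rollouts with lengths $X_i\in\{1,\dots,L\}$, one-step rewards in $[-1,1]$, and returns $Y_i$. Put $a=\mathbb EX_1$, $b=\mathbb EY_1$ and $\kappa=\mathbb EX_1^2/a$. Let $N$ be the number of rollouts begun in the first $B$ steps, and let $U$ be the reward collected in those steps. If $B\ge\kappa$, then $a\,\mathbb EN\le3B$, and*
$$D=\frac{|U-Nb|+|B-Na|}{B}\quad\text{satisfies}\quad\mathbb ED^2\le\frac{48\kappa}B.$$

**Proof.** The count $N=\min\{n:X_1+\dots+X_n\ge B\}$ is a bounded stopping time. Let $O=\sum_{i\le N}X_i-B$ be the overshoot, and put $y=a\,\mathbb EN$.

Since $0\le O\le X_N$, Wald's identity gives $\mathbb EO^2\le\mathbb E\sum_{i\le N}X_i^2=y\kappa$. It also gives
$$y=B+\mathbb EO\le B+\sqrt{y\kappa}\le B+(y+\kappa)/2.$$
Hence $y\le3B$.

By Wald's second identity and $|Y_i|\le X_i$, both $\sum_{i\le N}(X_i-a)$ and $\sum_{i\le N}(Y_i-b)$ have second moment at most $y\kappa$. They differ from $B-Na$ and $U-Nb$, respectively, by at most $O$. Therefore $(\mathbb ED^2)^{1/2}\le4\sqrt{y\kappa}/B$, which gives the claim. ∎

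**Lemma 5 (Dependence on the sampled states).** *Let Assumptions 1 and 2 and (1) hold. If the possibly random pool satisfies $\mathbb E\hat d\le4d$, then $\mathbb E(Z(f)-\hat d[g])^2\le50\cdot2^{-J}$.*

**Proof.** Let $e_j(s)=\mathbb E\big(f(s,\bar x_{B_j}(s))-g(s)\big)^2$. For a $B$-run from $s$, the ratio $\|\bar x_B-x_L\|_1/(B/N)$ is exactly the variable $D$ of Lemma 4. Assumption 2 therefore gives
$$e_j(s)\le\min\big(1,\,48\Lambda^2\kappa(s)/B_j\big).$$
When $\kappa(s)>B_j$, this holds simply because $f\in[0,1]$.

By (1), $B_j\ge240\cdot2^j\Lambda^2CJ^2H_L$. Lemma 3 and (3) now give, for $j\le J$,
$$d[e_j]\le\psi(2^{-j}J^{-2})=\frac{1+j\ln2+2\ln J}{2^jJ^2}\le\frac{2^{1-j}}J.$$

Given $\hat d$, the contributions are independent and the level means telescope. The squared bias relative to $\hat d[g]$ is thus at most $\hat d[e_J]$. A contribution at level $0$ has variance at most $1/4$. One at level $j\ge1$ has second moment at most $2\hat d[e_j+e_{j-1}]$. Averaging over $\hat d$,
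$$\mathbb E(Z(f)-\hat d[g])^2\le4d[e_J]+\frac{2^{-J}}4+\sum_{j=1}^J2^{j-J}\cdot8\,d[e_j+e_{j-1}]\le\Big(\frac8J+\frac14+48\Big)2^{-J}.\qquad∎$$

### 3.3 SATISFYING THE ASSUMPTIONS

Assumption 1 holds with $C=1$ and $\nu=d$ in each of the following cases.

- The states are drawn from a system that runs the policy in steady state.
- The weighting is within total variation $\zeta$ of an on-policy distribution.
- The weighting is invariant for the dynamics before termination is imposed. The uniform distribution for a symmetric random walk is an example.

In case (b) of Theorem 1, Assumption 1 holds with $\rho=d$. It is then a distribution-mismatch condition on the restart distribution, of the kind used by Kakade and Langford (2002).

Percentage errors satisfy Assumption 2.

**Lemma 6.** *For $r\in(0,1]$, let $z(v,w)=\max(|v|+\tau,\,rw)$ and*
$$f(s,v,w)=\frac1c\min\Big(c,\frac{|\hat v(s)-v|}{z(v,w)}\Big).$$
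*Then $f$ satisfies Assumption 2 with $\Lambda=(2+1/c)/r$, for every $\hat v$.*

**Proof.** Let $\Delta=\|x-x'\|_1$, and let primes denote evaluation at $x'$. Then $|z-z'|\le\Delta$. The product $fz=\min(z,|\hat v(s)-v|/c)$ changes by at most $(1+1/c)\Delta$. From
$$z(f-f')=(fz-f'z')+f'(z'-z)$$
we get $z|f-f'|\le(2+1/c)\Delta$. The same holds with $z'$ in place of $z$, and $\max(z,z')\ge r\max(w,w')$. ∎

Call a task *cost-to-goal* if all its rewards lie in $[-1,-r]$, or all lie in $[r,1]$, for a known $r>0$. Then $|v^*|\ge rw$, so $c\,\ell(f)=\mathrm{CMAPVE}(\hat v)$ exactly. Tasks with a constant reward per step, such as Mountain Car, have $r=1$.

## 4 THE ROLLOUT ALGORITHM

It remains to specify the pilot and, in case (b), the pool.

> **Algorithm 1: Offline construction of the cache**
>
> *Input:* $\epsilon,\delta,K,C,\Lambda$.
>
> 1. Start $n=\lceil8\ln(10/\delta)/\eta\rceil$ rollouts from independent draws of $\nu$, and advance them in lockstep. Let $L$ be the first time at which at most $2\eta n$ are still running.
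> 2. Run $n$ fresh rollouts from $\nu$, truncated at $L$. Let $\hat H$ be their mean length, and compute $B_0,\dots,B_J$.
> 3. For each of $I$ independent groups:
>    - In case (a), set $\hat d=d$. In case (b), make a $B_J$-run in which each rollout starts from a fresh draw of $d_0$. Let $\hat d$ be the empirical distribution of the $B_J$ states at which it calls the simulator.
>    - For $j=0,\dots,J$, draw $2^{J-j}$ states from $\hat d$ and make a $B_j$-run from each. Store the state, $\bar x_{B_j}$ and, if $j\ge1$, $\bar x_{B_{j-1}}$.

**Choosing the rollout length.**

**Lemma 7.** *For any $\eta\in(0,1/4)$, steps 1 and 2 halt almost surely. With probability at least $1-\delta/2$, they satisfy (1) and use at most $4nH(\eta)$ calls.*

**Proof.** They halt because $T$ is almost surely finite. We use the Chernoff bounds for a sum $\Sigma$ of independent $[0,1]$ variables: $\Pr(\Sigma\ge2u)\le e^{-u/3}$ if $\mathbb E\Sigma\le u$, and $\Pr(\Sigma\le u/2)\le e^{-u/8}$ if $\mathbb E\Sigma\ge u$.

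Apply them to the numbers of rollouts still running at times $q(\eta)$ and $q(4\eta)-1$. These have means at most $\eta n$ and more than $4\eta n$, respectively. So $q(4\eta)\le L\le q(\eta)$, except with probability $2e^{-\eta n/8}$.

Every integer $1\le l\le q(\eta)$ satisfies $H_l\ge l\Pr_\nu(T>l-1)\ge\eta l$. This gives the first two conditions in (1).

The variables $\min(T,L)/L$ in step 2 thus have mean at least $\eta$. Hence the third condition fails with probability at most $2e^{-\eta n/8}$. When it holds, step 2 costs at most $2nH(\eta)$.

Finally, step 1 costs at most $\sum_i\min(T_i,q(\eta))$. By the same argument, this exceeds $2nH(\eta)$ with probability at most $e^{-\eta n/8}$. The total failure probability is at most $5e^{-\eta n/8}\le\delta/2$. ∎

**Generating on-policy states.** The pilot also certifies that the run used for the pool is long enough. No burn-in period has to be chosen.

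**Lemma 8.** *In case (b), under (1), the pool satisfies $\mathbb E\hat d\le4d$. For every $g:\mathcal S\to[0,1]$ there is a number $\bar g$ satisfying (4).*

**Proof.** Apply (5) with $\rho=d$. Then $\alpha=d[P^L1]\le5\zeta\le\epsilon/4$. Truncated episodes have occupation distribution
$$d_L=\frac{d_0G_L}{d_0[w_L]}=\frac{d-dP^L}{1-\alpha}.$$
So $d_L\le\frac43d$, and $\bar g=d_L[g]$ is within $\alpha$ of $d[g]$.

Apply Lemma 4 to rollouts from $d_0$, taking the reward at state $s$ to be $g(s)$. Then $b/a=\bar g$. By (7) and (5),
$$\kappa\le2d_L[w_L]\le\tfrac{16}3CH_L\le B_J.$$
Since $\hat d[g]=U/B_J$ and $0\le b/a\le1$, we have $|\hat d[g]-\bar g|\le D$. Moreover $\mathbb ED^2\le256CH_L/B_J\le2^{-J}/4$.

Lastly, $g\ge0$ and Wald's identity give $\mathbb EU\le b\,\mathbb EN\le3B_J\,d_L[g]$. As $g$ was arbitrary, $\mathbb E\hat d\le3d_L\le4d$. ∎

**Guarantees for the percentage error.** Theorem 1 and Lemma 6 give the result stated in the abstract.

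**Corollary 1.** *Fix $c$ and $r$. In any cost-to-goal task with sampled on-policy states, one cache gives the CMAPVE of $K$ value functions to within $\epsilon$, with probability at least $1-\delta$. On the same event, the number of transitions is*
$$O\big(H(\eta)\,\epsilon^{-2}\log^3(1/\epsilon)\log(K/\delta)\big),\qquad\eta=\Theta\big(\epsilon/\log(1/\epsilon)\big).$$

Certification remains possible when rewards vanish or change sign.

**Corollary 2.** *Let the rewards be arbitrary in $[-1,1]$, and let $\tau>0$. Suppose the conditions of Theorem 1 on $d$ and $\nu$ hold with $\le$ in place of $\preceq$. Then an algorithm that halts almost surely, and is given no bound on returns or episode lengths, estimates the CMAPVE of $K$ value functions to within $2c\epsilon$ with probability at least $1-2\delta$.*

**Proof.** First run a separate pilot with $\eta=\epsilon/(8C)$, obtaining a length $L'$. If it succeeds, then (6) and Lemma 2 give
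$$d(w>2L')\le\rho\big(M(P^{L'}1)>1/2\big)\le8C\eta=\epsilon.$$
Now apply Theorem 1 to the losses of Lemma 6 with $r=\min(1,\tau/(2L'))$. Wherever $w\le2L'$, their denominator is $|v^*|+\tau$. So $c\,\ell(f)$ is within $c\epsilon$ of the CMAPVE. ∎

## 5 LOWER BOUNDS ON THE NUMBER OF SAMPLES

In this section every reward is $-1$, $\nu=d$, and the loss is CMAPVE with $c=1$ and $\tau\in[0,1]$. We take $\epsilon<1/32$ and $\delta\le1/4$. The algorithm may know $d$ and the $K$ value functions in advance. It may call the simulator adaptively at any states.

An algorithm is *valid* on a class of tasks if, on each task, it halts with some answer off by more than $\epsilon$ with probability at most $\delta$. Its *cost* on a task is the least $Q$ such that, with probability at least $3/4$, it halts within $Q$ calls and all its answers are correct.

**Theorem 9.**

*(i) Let $F(t)=\Pr_d(T>t)$ be the tail of any task with on-policy weighting, and let $H_F$ be its function $H$. Consider the on-policy tasks whose tail lies between $F/2$ and $F$. Every algorithm valid on this class has, on some task in it, cost at least*
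$$\frac{H_F(32\epsilon)-1}{2048\,\epsilon^2}\,\ln\frac K\delta .$$

*(ii) Every algorithm valid on all on-policy tasks has unbounded cost over those with $H\big(5\epsilon/\ln(1/\epsilon)\big)\le\ln(1/\epsilon)/\epsilon$.*

*(iii) Let $\beta\in(0,1]$. Every algorithm valid on all tasks with $dP^t\le(1+\beta)d$ for all $t$ has infinite cost on a task whose episodes all last one step.*

Part (i) matches Corollary 1 up to the factor $\log^3(1/\epsilon)$ and the level at which $H$ is evaluated. It holds even when the algorithm knows the tail. For example, if $F(t)\asymp t^{-a}$, the optimal cost is $\epsilon^{-\max(2,\,1+1/a)}$ up to logarithms.

Part (ii) shows that the level $\epsilon/\log(1/\epsilon)$ cannot in general be raised by more than a constant factor. Part (iii) shows that ordinary concentrability cannot replace Assumption 1, even with a coefficient arbitrarily close to one.

**Proof.** We use a standard change of measure. Suppose the outcome of one call has divergence $\mathrm{KL}(\Pr\|\Pr')\le\chi$ between two tasks, at every state. Suppose an event determined by the first $Q$ calls and the algorithm's randomness has probability at least $3/4$ under $\Pr$, and at most $\delta'\le1/4$ under $\Pr'$. The chain rule and data processing give
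$$Q\chi\ge\tfrac34\ln(1/\delta')-\ln2\ge\tfrac14\ln(1/\delta'). \tag{8}$$

**(i)** Let $p_k=F(k-1)-F(k)=dP^{k-1}[1-P1]$. This sequence is nonincreasing because $dP\le d$. For $k\ge1$, put $\theta_k=p_{k+1}-p_{k+2}\ge0$. Then
$$\sum_k\theta_k=p_2\le\tfrac12,\qquad\sum_k(k+1-t)_+\,\theta_k=F(t)\quad(t\ge1). \tag{9}$$

Let $l=q(32\epsilon)-1$ and $h=H_F(32\epsilon)-1=\sum_{t=1}^lF(t)$. We may assume $l\ge1$. Define
$$V=\sum_k\theta_k\,k\min(k,l),\qquad\Delta_k=16\epsilon\min(k,l)/V.$$
By (9), $V\ge h>32\epsilon l$. Consequently
$$\Delta_k\le\tfrac12,\qquad\sum_kk\theta_k\Delta_k=16\epsilon,\qquad\sum_k\theta_k\Delta_k^2\le256\epsilon^2/h.$$

We build tasks $0,1,\dots,K$. Each has countdown states $k\ge1$, where $k$ moves to $k-1$ and state $1$ terminates. Each also has entry states $\sigma\in\{-1,1\}^K$, and episodes start at a uniform entry state. In task $i$, state $\sigma$ jumps to $k$ with probability $(1+\sigma_i\Delta_k)\theta_k$ and otherwise terminates. For task $0$ we set $\sigma_0=0$.

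The signs average to zero, so all the tasks have the same on-policy distribution. It gives the entry states total mass $1/(1+F(1))\ge1/2$. By (9), its tail at $t\ge1$ is
$$\frac{\mathbb E_{d_0}(T-t)_+}{\mathbb E_{d_0}T}=\frac{F(t)}{1+F(1)},$$
so every task is in the class. In task $i$ we have $w(\sigma)=1+F(1)+16\epsilon\sigma_i\le5/2$.

For $i\ge1$, let $\hat v_i$ be the true value function of task $i$. Its error there is zero. In task $0$ it is off by $16\epsilon$ at every entry state. In any other task it is off by $32\epsilon$ at half of them. In both cases its error is at least $16\epsilon/7>2\epsilon$.

Suppose the cost is at most $Q$ on tasks $1,\dots,K$. Let $E_i$ be the event that the algorithm halts within $Q$ calls with answers that are correct for task $i$. These events are disjoint, and each is a failure in task $0$. So some $E_i$ has probability at most $\delta/K$ in task $0$, while it has probability at least $3/4$ in task $i$.

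The divergence of one call in task $i$ from one in task $0$ is at most their chi-squared divergence,
$$\sum_k\theta_k\Delta_k^2+\frac{(\sum_k\theta_k\Delta_k)^2}{1-p_2}\le2\sum_k\theta_k\Delta_k^2\le\frac{512\epsilon^2}h.$$
Inequality (8) gives the claim.

**(ii)** Put $y=\ln(1/\epsilon)/(4\epsilon)$ and $n=\lfloor y\rfloor-1$. Take countdown states $1,\dots,n$, and a state $\star$ that terminates with probability $1/W$ and otherwise stays put. Let $d$ be uniform on these $n+1$ states. In the first task, state $1$ terminates. In the second, it moves to $\star$ with probability $1/W$ and otherwise terminates. Both tasks satisfy $dP\le d$.

Let $\hat v$ be the value function of the first task. In the second task $w(k)=k+1$, so the error of $\hat v$ is at least
$$\frac1{n+1}\sum_{k=1}^n\frac1{k+2}\ge\frac1{n+1}\ln\frac{n+3}3>2\epsilon.$$
The last step uses $n+1\le y$ and $n+3>y\ge3\epsilon^{-1/2}$.

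One call has divergence at most $-\ln(1-1/W)\le1/(W-1)$. By (8), the cost on the first task is at least $(W-1)\ln(1/\delta)/4$, which is unbounded in $W$. Yet for every $W$, that task has
$$\Pr\nolimits_d(T>n)\le\frac1{n+1}\le\frac{5\epsilon}{\ln(1/\epsilon)},$$
so its value of $H$ at this level is at most $n$.

**(iii)** This is the argument of Bahadur and Savage. Take states $0,1,2,\dots$ with $d(i)=2^{-i-1}$, and let $\hat v\equiv-1$. In the base task every state terminates at once, so the error is zero.

For $i\ge1$, let $p=\beta2^{-i}$ and modify the base task as follows. State $0$ moves to state $i$ with probability $p$. State $i$ terminates with probability $p$ and otherwise stays put. For $t\ge1$, the measure $dP^t$ is concentrated on $i$, with mass at most $d(i)+p/2=(1+\beta)d(i)$. Also $w(0)=2$, so the error is at least $1/6>2\epsilon$.

Suppose the cost on the base task is some finite $Q$. Then there is a finite set of states such that, with probability at least $2/3$, the algorithm answers correctly within $Q$ calls, all made in that set. For $i$ outside the set, the same event has probability at least $\frac23(1-p)^Q$ in the modified task, where it is a failure. For large $i$ this exceeds $\delta$, contradicting validity. ∎

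## 6 CONCLUSION

Under on-policy weighting, clipped value error can be certified with no knowledge of the range or variance of the returns. In cost-to-goal tasks, the cost is governed by the capped mean length of a rollout, which the algorithm measures for itself. For episodic tasks with on-policy weighting, this addresses the first challenge of Sajed et al. Given a covering restart distribution, it also addresses the second.

Several questions remain. We have not optimized the constants, and the bounds differ by logarithmic factors. The queried value functions must be independent of the cache. Our method for generating states relies on episodes ending, so it does not settle burn-in for continuing tasks without regeneration. Finally, off-policy weightings are covered only through Assumption 1. Theorem 9(iii) shows that some condition on them is unavoidable, but we do not know the weakest one.

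## A SUPPLEMENTARY RESULT: PERCENTAGE ERROR AND BELLMAN ERROR

Lemma 2 gives a further reason to use percentage errors. With unit costs, the root mean squared percentage error is at most twice the root mean squared Bellman error, with no horizon factor. Bounds of this kind are known for the supremum norm of the residual (see Hansen, 2017). The following version needs only its on-policy mean square.

**Proposition 10.** *Let $d$ be on-policy and let $\hat v$ be bounded. Put $b(s)=\mathbb E_sR_1+P\hat v(s)-\hat v(s)$. Then*
$$\Big\|\frac{\hat v-v^*}{w}\Big\|_{L^2(d)}\le2\,\|b\|_{L^2(d)},$$
*and the constant $2$ is the best possible.*

**Proof.** We have $G_nb=v_n+P^n\hat v-\hat v\to v^*-\hat v$ pointwise. So $|\hat v-v^*|/w\le Y$, where $Y=M|b|$ is bounded. By Lemma 2,
$$d[Y^2]=\int_0^\infty2\lambda\,d(Y>\lambda)\,\mathrm d\lambda\le2\,d[\,|b|Y\,]\le2\|b\|_{L^2(d)}\|Y\|_{L^2(d)}.$$
This proves the inequality. On a countdown chain with uniform weighting, $(v^*-\hat v)(k)/w(k)=\frac1k\sum_{i\le k}b(i)$. The statement then becomes Hardy's inequality, whose constant $2$ is sharp as the chain grows. ∎
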